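# Diffusion-based Decentralized Multi-Task Representation Learning without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression tasks share a low-dimensional linear representation, a network of nodes can learn all of them from few samples per task. Existing guarantees for doing so without a server assume incoherent tasks, and their sample requirement grows with the square of the rank, a high power of the condition number, and the target accuracy. We give a diffusion-based algorithm that needs no incoherence. For every $d\times T$ feature matrix of rank $r$, it converges to the exact solution from $O(d/\beta^\star+r\log(dT\chi))$ Gaussian samples per task. Here $\beta^\star$ is, up to rounding, the number of disjoint bases among the tasks, and $\chi$ is a condition number after reweighting. After initialization, the error bound halves at every iteration, whatever the conditioning. We also prove that every estimator, centralized or not, needs $\Omega(d/\beta^\star)$ samples per task.

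## I. Introduction

Multi-task representation learning (MTRL) fits many related models at once through a feature map that they have in common. In its linear form, $T$ regression vectors in $\mathbb R^d$ lie in an unknown $r$-dimensional subspace, and each is observed through $n<d$ samples. The same problem is known as low-rank column-wise sensing.

Most of the theory assumes a central server. Moment, spectral and convex estimators [6], [7], [8] have good error rates in noise, but their guarantees do not give exact recovery from noiseless data. Alternating methods [4], [5], [9] converge linearly, using fresh samples at each iteration and order $dr^2$ samples or more in total. The recent rate of [10] is linear in $r$, but it assumes that each design matrix is a near-isometry on $\mathbb R^d$, which forces $n\ge d$. For $n<d$, the best noiseless guarantee we know is Vaswani's [5] for alternating gradient descent and minimization (AltGDmin). It requires $nT\ge C\kappa^4\mu^2(d+T)r(\kappa^4r+\log(1/\epsilon))$ for accuracy $\epsilon$, where $\kappa$ is the condition number and $\mu$ is the incoherence parameter.

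Moothedath and Vaswani [3] decentralized AltGDmin. Kang and Moothedath [1] (see also [2]) combined it with diffusion [20], which made the number of agreement rounds per iteration independent of $\epsilon$. Their algorithm, Dif-AltGDmin, is the closest earlier work. By [1, Theorem 1], it reaches accuracy $\epsilon$ on incoherent instances in $C\kappa^2\log(1/\epsilon)$ iterations if
$$nT\ge C\kappa^6\mu^2(d+T)\,r\,\big(\kappa^2r+\log(1/\epsilon)\big).\tag{1}$$

Neither $\mu$ nor $\kappa$ measures the difficulty of the problem. Multiplying the labels of one task by a constant can change both arbitrarily, although the data carry the same information. One would therefore like to work with the best possible weighting of the tasks. The obstacle is that this weighting depends on the unknown regression vectors, and normalizing the tasks does not find it.

We learn the weights along with the subspace: a task doubles its weight whenever its weighted residual is small. The rule is local, yet it keeps pace with every good weighting. We also let the search subspace grow during initialization. Modulo that subspace, an orthogonalized gradient is exactly a multiple of the regression vector plus Gaussian noise, even though the samples are reused.

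Several ingredients come from earlier work. Reweighting vectors to flatten their leverage scores is studied in [11]–[14], and was applied to coherent matrix completion in [15]. Stagewise recovery was introduced for matrix sensing in [24], and [5] asks for an analogue that reduces the dependence on $\kappa$ in the present problem. We also use Gaussian conditioning [16], [17], the randomized power method [18], the preconditioner of scaled gradient descent [19], and the adapt-then-combine update of [1].

Our contributions are as follows.

- We give a decentralized, federated algorithm that recovers every rank-$r$ feature matrix, with a sample size independent of $\epsilon$. On the instances covered by [1], it replaces (1) by $nT\ge C(\mu^2\kappa^2dr+Tr\log(dT\kappa))$.
- We reduce the number of diffusion iterations to $\lceil\log_2(1/\epsilon)\rceil$. The number of agreement rounds in each depends only on the network.
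- We prove that the leading term $d/\beta^\star$ of the sample bound is optimal up to an absolute constant, for every configuration of tasks.

## II. Notations and Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$th largest singular value. For a subspace or matrix $A$, $P_A$ is the orthogonal projector onto it or onto its range, and $P_A^\perp=I-P_A$. For $d\times r$ matrices of rank $r$, the subspace distance is $\mathrm{SD}_2(U_1,U_2)=\|P_{U_1}^\perp P_{U_2}\|$. Inequalities between vectors are entrywise. The letters $C,c$ denote positive absolute constants.

**Problem Setting.** Task $t\in[T]$ has data $y_t=X_t\theta_t^\star$, where $X_t\in\mathbb R^{n\times d}$. The feature matrix $\Theta^\star=[\theta_1^\star,\dots,\theta_T^\star]=U^\star B^\star$ is deterministic and has known rank $r$. Here $U^\star\in\mathbb R^{d\times r}$ is orthonormal and $B^\star=[b_1^\star,\dots,b_T^\star]$. We put $\kappa=\sigma_1(\Theta^\star)/\sigma_r(\Theta^\star)$. As in [1], we take $n<d$, since otherwise each task can be solved alone. A zero task is recognized from $y_t=0$, so we assume that all $\theta_t^\star$ are nonzero.

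**Decentralized Setting.** The tasks are partitioned into nonempty sets $\mathcal S_1,\dots,\mathcal S_L$. Node $g$ holds the tasks in $\mathcal S_g$ and talks only to its neighbors in a graph $\mathcal G$. As in [1], the nodes share a random seed.

**Learning Objective.** Each node must estimate the range of $U^\star$ to subspace distance $\epsilon$, and each of its own vectors $\theta_t^\star$ to relative error $\epsilon$.

**Assumptions.** We keep two of the three assumptions of [1].

*Assumption 1.* The entries of $X_1,\dots,X_T$ are independent standard Gaussians.

*Assumption 2.* The graph $\mathcal G$ is undirected and connected. The mixing matrix $W$ is symmetric, doubly stochastic and supported on the edges and the diagonal, and $\gamma:=\|W-\mathbf 1\mathbf 1^\top/L\|<1$.

The assumption we drop is incoherence:
$$\|b_t^\star\|^2\le\mu^2r\,\sigma_1(\Theta^\star)^2/T\quad\text{for all }t.\tag{2}$$
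Our bounds depend instead on the *packing number*
$$\beta^\star=\min_{V\subsetneq\mathbb R^r}\frac{|\{t:b_t^\star\notin V\}|}{r-\dim V}\in[1,T/r],$$
where $V$ ranges over proper subspaces. By Edmonds' theorem [21], $\lfloor\beta^\star\rfloor$ is the largest number of disjoint bases among the $b_t^\star$. If every $r$ tasks are linearly independent, then $\beta^\star=T/r$.

The analysis uses $\beta^\star$ through leverage scores. For weights $s\ge0$, write $S=\mathrm{diag}(s)$. When $\Theta^\star S$ has rank $r$, put
$$\ell_t(s)=s_t^2\,b_t^{\star\top}\Big(\sum_js_j^2b_j^\star b_j^{\star\top}\Big)^{-1}b_t^\star .$$
These are the diagonal entries of the projector onto the row space of $\Theta^\star S$. They lie in $[0,1]$, sum to $r$, and do not change if one invertible map is applied to all the $b_t^\star$.

*Definition 1.* Let $\beta,\chi\ge1$. The matrix $\Theta^\star$ is *$(\beta,\chi)$-spread* if there are weights $s^\star\ge0$ with
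$$\|\Theta^\star S^\star\|=1,\qquad\sigma_r(\Theta^\star S^\star)\ge1/\chi,\qquad\max_t\ell_t(s^\star)\le1/\beta .$$

The algorithm is not given $s^\star$. The next result shows that the definition excludes no matrix.

**Proposition 1.**

1. If (2) holds, then $\Theta^\star$ is $(\max\{1,T/(\mu^2\kappa^2r)\},\kappa)$-spread.
2. Every $\Theta^\star$ is $(\max\{1,\beta^\star/2\},T^r/\Delta^2)$-spread, where $\Delta$ is the smallest nonzero absolute determinant of $r$ of the unit vectors $u_t=b_t^\star/\|b_t^\star\|$.

*Proof.* For 1), take equal weights and use $\ell_t\le\|b_t^\star\|^2/\sigma_r(\Theta^\star)^2$.

For 2), we use a log-determinant potential, as in [11], [13]. For $x\in\mathbb R_{\ge0}^T$, let
$$A(x)=\sum_te^{-x_t}u_tu_t^\top,\qquad\Phi(x)=\log\det A(x)+2\|x\|_1/\beta^\star .$$
Choose a basis $I\subset[T]$ greedily, in increasing order of $x_t$. For $a\ge0$, the number of $t\in I$ with $x_t>a$ equals the codimension of $\mathrm{span}\{u_t:x_t\le a\}$. This is at most $|\{t:x_t>a\}|/\beta^\star$. Integrating over $a$ gives $\sum_{t\in I}x_t\le\|x\|_1/\beta^\star$. Keeping only the terms $t\in I$ in $A(x)$, we get
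$$\log\det A(x)\ge2\log\Delta-\|x\|_1/\beta^\star.\tag{3}$$

Hence $\Phi$ has a minimizer $x$. At that point $0\le\partial_t\Phi=2/\beta^\star-\ell_t(s)$, where $s_t=e^{-x_t/2}/\|b_t^\star\|$. Also $\Phi(x)\le\Phi(0)\le r\log T$, so (3) gives $\|x\|_1/\beta^\star\le r\log T-2\log\Delta$. A second use of (3) gives $\det A(x)\ge\Delta^4T^{-r}$. Since $\|A(x)\|\le T$, the condition number of $A(x)$ is at most $T^{2r}/\Delta^4$. Rescaling $s$ gives $s^\star$. ∎

*Example.* Let $T\ge3$ be odd and let $u,u'$ be orthonormal. Take $\theta_1^\star=u'$ and $\theta_t^\star=u+(-1)^tu'/T$ for $t\ge2$. All tasks have norm close to 1, but task 1 has unweighted leverage close to 1 and $\kappa^2\asymp T$. Thus (1) asks for $n>d$. Giving task 1 weight zero shows that $\Theta^\star$ is $((T-1)/2,T)$-spread, so Theorem 1 below needs only $n\ge C(d/T+\log(dT))$.

## III. Reweighted Diffusion-based Decentralized MTRL

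The algorithm takes $r,\beta,\chi$ as inputs. Set
$$R=dT\chi,\quad\delta=R^{-100},\quad K=\lceil101\log_2R\rceil,\quad T_{\rm pm}=\lceil3\log_2d\rceil,\quad m=\lfloor n/3\rfloor .$$
We have not optimized the constants. Each task splits its samples once, into three blocks $(X_t^{(i)},y_t^{(i)})$ of $m$ rows. The shared seed supplies independent standard Gaussian matrices $\Omega_0,\dots,\Omega_K\in\mathbb R^{d\times r}$.

**Agreement Protocol.** The routine AGREE repeats $A_g\leftarrow\sum_jW_{gj}A_j$ for $T_{\rm con}$ rounds. It preserves the average $\bar A$ of the inputs. Each row of $W^{T_{\rm con}}-\mathbf 1\mathbf 1^\top/L$ has $\ell_1$ norm at most $\sqrt L\gamma^{T_{\rm con}}$, so in any norm
$$\|A_g^{\rm out}-\bar A\|\le\sqrt L\,\gamma^{T_{\rm con}}\max_j\|A_j^{\rm in}\|.\tag{4}$$

During initialization the nodes must hold identical matrices, and for this we use a routine SUM. Each node rounds the entries of its input to the grid $\frac{\delta}{Ld}\mathbb Z$ and runs AGREE for $T_{\rm con,init}$ rounds. It then multiplies the result by $L$ and rounds to the same grid.

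**Proposition 2.** Suppose the inputs have size at most $d\times r$ and entries at most $1/\delta$ in absolute value. If $T_{\rm con,init}\ge C\log R/\log(1/\gamma)$, then SUM returns the same matrix at all nodes, and this matrix is within $\delta$ of the sum of the inputs in Frobenius norm.

*Proof.* By (4) and $L\le R$, before the last rounding every entry is within $2L^{3/2}\gamma^{T_{\rm con,init}}/\delta<\delta/(2Ld)$ of the sum of the rounded inputs. That sum lies on the grid, so every node recovers it exactly. Each of its entries is within $\delta/d$ of the true sum. ∎

**Decentralized Reweighted Initialization.** Algorithm 1 builds a subspace $\mathcal U$ of dimension at most $Kr$ that nearly contains all tasks. To *fit* task $t$ means to compute
$$\hat\theta_t=\arg\min_{\theta\in\mathcal U}\|y_t^{(1)}-X_t^{(1)}\theta\|,\qquad\rho_t=\|y_t^{(1)}-X_t^{(1)}\hat\theta_t\|/\sqrt m .$$

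> **Algorithm 1: Subspace growth**
>
> Set $\mathcal U=\{0\}$ and fit all tasks. Set $s_t=1/(2\sqrt T\rho_t)$ and $\bar\rho_t=\infty$. For rounds $k=1,\dots,K$:
>
> 1. **Probe.** For each task with $0<\rho_t\le\bar\rho_t/4$, orthogonalize $y_t^{(2)}-X_t^{(2)}\hat\theta_t$ against the vectors $p$ from that task's earlier probes. Normalize the result to get a new unit vector $p$. Set $z_t\leftarrow X_t^{(2)\top}p$ and $\bar\rho_t\leftarrow\rho_t$. The other tasks keep their $z_t$.
> 2. **Grow.** Node $g$ forms $Z_g=[\,s_t\rho_tP_{\mathcal U}^\perp z_t/\sqrt m:\ t\in\mathcal S_g]$. Starting from $Y=\Omega_k$, repeat $Y\leftarrow\mathrm{SUM}(Z_gZ_g^\top Y)$ for $T_{\rm pm}$ steps. Set $\mathcal U\leftarrow\mathcal U+\mathrm{range}(Y)$.
> 3. **Reweight.** Fit all tasks. Double $s_t$ if $s_t\rho_t\le2/\sqrt\beta$.

Algorithm 2 returns to dimension $r$ and computes a preconditioner.

> **Algorithm 2: Compression and balancing**
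>
> 1. Reset $s_t=1/\|\hat\theta_t\|$. Let $U_0$ be the orthonormal QR factor of $\mathrm{SUM}(\sum_{t\in\mathcal S_g}s_t^2\hat\theta_t\hat\theta_t^\top\Omega_0)$. Put $\hat b_t=U_0^\top\hat\theta_t$.
> 2. Repeat $\lceil\log_2R\rceil$ times: compute $\hat\Sigma=\mathrm{SUM}(\sum_{t\in\mathcal S_g}s_t^2\hat b_t\hat b_t^\top)$, and double $s_t$ if $s_t^2\hat b_t^\top\hat\Sigma^{-1}\hat b_t\le5/\beta$.
> 3. Recompute $\hat\Sigma$ with the final weights. Put $c_t=s_t^2\hat\Sigma^{-1}\hat b_t$.

**Reweighted Dif-AltGDmin.** The main loop alternates minimization, a local update and diffusion, as in [1]. The right factor of the gradient is replaced by the fixed vector $c_t$. The QR step is replaced by the constraint $U_0^\top U_g=I$, which averaging preserves.

> **Algorithm 3: Reweighted Dif-AltGDmin**
>
> Use $(X_t,y_t)=(X_t^{(3)},y_t^{(3)})$ in every iteration. Start from $U_g=U_0$ and repeat $T_{\rm GD}$ times:
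>
> 1. **Minimization.** $b_t\leftarrow(X_tU_g)^\dagger y_t$ for $t\in\mathcal S_g$.
> 2. **Local update.** $\breve U_g\leftarrow U_g+\frac{L}{m-r}P_{U_0}^\perp\sum_{t\in\mathcal S_g}X_t^\top(y_t-X_tU_gb_t)c_t^\top$.
> 3. **Diffusion.** $U_g\leftarrow\mathrm{AGREE}(\breve U_g)$, with $T_{\rm con,GD}$ rounds.
>
> Output $U_g$ and $\theta_t=U_g(X_tU_g)^\dagger y_t$ for $t\in\mathcal S_g$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\Theta^\star$ be $(\beta,\chi)$-spread. Run Algorithms 1–3 with positive integers satisfying

a) $T_{\rm con,init}\ge C\log(dT\chi)/\log(1/\gamma)$;

b) $T_{\rm con,GD}\ge\log(120L^{5/2})/\log(1/\gamma)$;

c) $n\ge C\max\{d/\beta,\ r\log(dT\chi)\}$.

With probability at least $1-1/d$, the following hold simultaneously for all $\epsilon\in(0,1)$ and all $T_{\rm GD}\ge\log_2(1/\epsilon)$:

1. $\|\theta_t-\theta_t^\star\|\le\epsilon\|\theta_t^\star\|$ for every task $t$;
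2. $\mathrm{SD}_2(U_g,U^\star)\le\epsilon$ for every node $g$.

By Proposition 1, one can always take $\beta\ge\beta^\star/2$, with a value of $\chi$ that depends only on $B^\star$. A $(\beta,\chi)$-spread matrix remains spread when $\beta$ is decreased. The algorithm may therefore use $\beta=Cd/n$ without knowing the best value.

The next result shows that $\beta^\star$ is the right parameter.

**Theorem 2.** Fix any $B\in\mathbb R^{r\times T}$ of rank $r$, with packing number $\beta^\star$. Let $\Theta^\star=GB$, where $G\in\mathbb R^{d\times r}$ has independent $N(0,1/d)$ entries and is independent of the $X_t$. Every rank-$r$ estimator $\hat U\in\mathbb R^{d\times r}$, even one that sees all the data and knows $B$, satisfies
$$\mathbb E\,\mathrm{SD}_2(\hat U,U^\star)^2\ge1-\frac{r+n\beta^\star}{d}-\sqrt{\frac2d}.$$

**Sample Complexity.** Multiplication by $G$ preserves $\beta^\star$ and all leverage scores. For $d\ge Cr$, it changes $\chi$ by at most a constant factor with high probability. The two theorems therefore show that, for every fixed configuration of tasks and all large $d$, the number of samples needed per task is $\Theta(d/\beta^\star)$, with absolute constants.

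The second term in c) is within the factor $\log(dT\chi)$ of optimal. Indeed, for $n<r$ the data do not determine $\theta_t^\star$ even when $U^\star$ is known.

On incoherent instances, Proposition 1 gives the following comparison. Constants are omitted, and agreement rounds are in units of $1/\log(1/\gamma)$.

| | [1, Theorem 1] | Theorem 1 |
|---|---|---|
| Total samples | $\kappa^6\mu^2(d+T)r(\kappa^2r+\log\frac1\epsilon)$ | $\kappa^2\mu^2dr+Tr\log(dT\kappa)$ |
| Sample blocks | $\kappa^2\log\frac1\epsilon$ | $3$ |
| Diffusion iterations | $\kappa^2\log\frac1\epsilon$ | $\log\frac1\epsilon$ |
| Rounds per iteration | $\log(Lr\kappa)$ | $\log(2L)$ |
| Initialization rounds | $\kappa^2\log(d\kappa)\log(Ld\kappa)$ | $\log d\,\log^2(dT\kappa)$ |

Up to constants, (1) implies c) whenever $\epsilon\le1/(dT)$ or $r\ge\log(dT)$. We can lose logarithmic factors in two places. The term $Tr\log(dT\kappa)$ can exceed the right side of (1) when $\kappa$, $r$ and $\log(1/\epsilon)$ are all small. For bounded $\kappa$, our initialization also uses more rounds.

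**Time Complexity.** Since $Kr\le n$, a round of Algorithm 1 costs $O(ndr)$ operations per task when the least-squares factorizations are updated incrementally. An iteration of Algorithm 2 or 3 costs no more. Apart from averaging, the total is $O(ndrT\log(dT\chi/\epsilon))$.

**Communication Complexity.** All communication goes through AGREE, and every message is a $d\times r$ or $r\times r$ matrix. The total number of rounds is
$$O\Big(\big[\log d\,\log^2(dT\chi)+\log(2L)\log(1/\epsilon)\big]\max\{1,1/\log(1/\gamma)\}\Big).$$

## IV. Proof of Theorem 1

**Definitions and preliminaries.** Fix $s^\star$ as in Definition 1. Then $s_t^\star\|\theta_t^\star\|\le1$ and $\beta\le T$. By c) and $n<d$, we may assume that $d$ exceeds any given constant and that $Kr/m$ is smaller than any given constant.

We use Gaussian concentration for Lipschitz functions. We also use that the singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [23]. If $A$ and $A'$ have $r$ columns and $\|A-A'\|<\sigma_r(A')$, then both have rank $r$ and
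$$\|P_A-P_{A'}\|=\|P_A^\perp P_{A'}\|\le\|A-A'\|/\sigma_r(A').\tag{5}$$

The only deeper result we need follows from [22, Corollary 2.2 and Lemma 2.5] and Young's inequality.

**Proposition 3 ([22]).** Let $M$ be a $D\times D$ matrix, $D\ge2$, with centered jointly Gaussian entries. Let $\mathrm{Cov}(M)$ be the covariance matrix of its $D^2$ entries. Then
$$\mathbb E\|M\|\le C\big(\|\mathbb EMM^\top\|^{1/2}+\|\mathbb EM^\top M\|^{1/2}+\|\mathrm{Cov}(M)\|^{1/2}\log^{3/2}D\big).$$

Both reweighting loops are controlled by the following lemma.

**Lemma 1 (Doubling).** Let $s^{(0)}\le s^{(1)}\le\cdots$ be positive weight vectors such that $s_t^{(k+1)}=2s_t^{(k)}$ whenever $\ell_t(s^{(k)})\le4/\beta$. If $s^{(0)}\ge\lambda s^\star$ with $\lambda>0$, then $s^{(k)}\ge2^k\lambda s^\star$ for all $k$.

*Proof.* It suffices to treat one step. Let $s\ge\lambda s^\star$, and suppose $s_t<2\lambda s_t^\star$. Since $B^\star S^2B^{\star\top}\succeq\lambda^2B^\star S^{\star2}B^{\star\top}$, we have $\ell_t(s)\le4\ell_t(s^\star)\le4/\beta$. So $s_t$ doubles and becomes at least $2\lambda s_t^\star$. ∎

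The proof has four steps. Step 1 describes the reused samples exactly. Steps 2, 3 and 4 analyze the three algorithms in turn.

### Step 1. Signal and noise in a probe

We say that Algorithm 1 *breaks down* if one of its operations is undefined or an input to SUM violates the bound in Proposition 2. We follow the algorithm only until its first breakdown. Up to that time all nodes hold the same $\mathcal U$.

Suppose that linear functionals of a standard Gaussian vector are revealed one at a time, each chosen using the earlier values and independent randomness. Given everything revealed, the component orthogonal to these functionals is still standard Gaussian on that orthogonal complement. This follows by induction, because orthogonal components of a standard Gaussian vector are independent.

We apply this to the vector of all entries of all $X_t^{(1)}$ and $X_t^{(2)}$. If a block $X$ has been revealed through $Xf$ for $f\in\mathcal F$ and $X^\top p$ for $p\in\mathcal P$, its unrevealed part is $P_{\mathcal P}^\perp XP_{\mathcal F}^\perp$. The choice of functionals may depend on the deterministic matrix $\Theta^\star$.

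*Fits.* A fit uses $X_t^{(1)}$ only on $\mathcal U+\mathbb R\theta_t^\star$. As this space grows, we reveal $X_t^{(1)}$ on one new orthonormal direction at a time. At the end we add directions until there are exactly $Kr+1$. The revealed columns form an $m\times(Kr+1)$ standard Gaussian matrix.

*Probes.* Consider the $j$th probe of task $t$, made in round $k$, and write $X=X_t^{(2)}$. Let $e_i$ be the value of $\theta_t^\star-\hat\theta_t$ at the $i$th probe, and let $\mathcal F_j=\mathrm{span}(e_1,\dots,e_j)$. The residual being orthogonalized is $Xe_j$, and the earlier vectors $p_1,\dots,p_{j-1}$ span $X\mathcal F_{j-1}$. If $e_j\in\mathcal F_{j-1}$, the algorithm breaks down.

Otherwise, let $f_j$ be the unit vector along $P_{\mathcal F_{j-1}}^\perp e_j$, and reveal $Xf_j$. Then
$$P_{X\mathcal F_{j-1}}^\perp Xf_j=\zeta p_j,$$
where, given the past, $\zeta\ge0$ and $\zeta^2$ is chi-squared with $m-j+1$ degrees of freedom.

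Next reveal $z_t=X^\top p_j$. Since $p_j\perp X\mathcal F_{j-1}$, we have $P_{\mathcal F_j}z_t=\zeta f_j$. The component $P_{\mathcal F_j}^\perp z_t$ is conditionally standard Gaussian on $\mathcal F_j^\perp$. Add to it an auxiliary standard Gaussian vector on $\mathcal F_j$, and call the sum $\xi_{t,k}$. Then
$$z_t=\xi_{t,k}+\big(\zeta f_j-P_{\mathcal F_j}\xi_{t,k}\big).\tag{6}$$
For pairs $(t,k)$ with no completed probe, let $\xi_{t,k}$ be a fresh standard Gaussian vector. Each $\xi_{t,k}$ is $N(0,I_d)$ given everything before it. Hence all $TK$ of these vectors are independent.

Finally, let $h_j$ be the unique vector in $\mathcal F_j$ with $\langle h_j,e_i\rangle=1$ for all $i\le j$, and put $h_0=0$. The vector $h_j$ is determined before $\xi_{t,k}$ is revealed.

In round $k$, let $Z$ be the $d\times T$ matrix formed by the columns of all the $Z_g$. Let $Q_k$ hold $r$ orthonormal leading eigenvectors of $ZZ^\top$, and put $Q_0=U^\star$.

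**Lemma 2.** With probability at least $1-1/(2d)$, the following hold up to the first breakdown.

1. For all $t$ and all $v\in\mathcal U+\mathbb R\theta_t^\star$, $\ 0.9\|v\|\le\|X_t^{(1)}v\|/\sqrt m\le1.1\|v\|$.
2. At every probe, $0.9\le\zeta/\sqrt m\le1.1$ and $|\langle h_j,\xi_{t,k}\rangle|\le0.1\sqrt m\|h_j\|$.
3. The $d\times TK$ matrix $\Xi=[\xi_{t,k}]$ satisfies, for all $w\in\mathbb R^{TK}$,
$$\|\Xi\,\mathrm{diag}(w)\|\le8\sqrt d\,\|w\|_\infty+4\sqrt{\log(2TK)}\,\|w\|.$$
4. For $0\le k\le K$, $\ \|\Omega_k\|\le3\sqrt d$ and $\|(Q_k^\top\Omega_k)^{-1}\|\le d^4$.

*Proof.* By the description above, 1) and 2) fail with probability at most $CTKe^{-cm}$.

For 3), let $\lambda=4\log(2TK)$ and fix a unit vector $u$. A standard Gaussian $x$ satisfies
$$\mathbb E\,e^{(x^2-\lambda)_+/4}\le1+\sqrt2e^{-\lambda/4}\le1+1/(TK).$$
Therefore $\sum_{t,k}(\langle u,\xi_{t,k}\rangle^2-\lambda)_+\le16d$, except with probability $e^{1-4d}$. On this event, for every $w$,
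$$\sum_{t,k}w_{t,k}^2\langle u,\xi_{t,k}\rangle^2\le\lambda\|w\|^2+16d\|w\|_\infty^2 .$$
A union bound over a $1/2$-net of the sphere with at most $5^d$ points gives 3), with failure probability at most $e^{-d}$.

For 4), $Q_k$ is independent of $\Omega_k$, so $Q_k^\top\Omega_k$ is an $r\times r$ standard Gaussian matrix. The norm of a row of its inverse is the reciprocal of the distance from one column to the span of the others. That distance is distributed as $|N(0,1)|$. Hence all these rows, for all $k$, have norm at most $d^3$, except with probability $(K+1)r/d^3\le d^{-2}$. The bounds on $\|\Omega_k\|$ fail with probability at most $2(K+1)e^{-d/2}$.

By c), these probabilities sum to at most $1/(2d)$. ∎

From now on we work on the event of Lemma 2. By part 1), every fit satisfies
$$0.9\|\theta_t^\star-\hat\theta_t\|\le\rho_t\le1.1\|P_{\mathcal U}^\perp\theta_t^\star\|.\tag{7}$$
In particular, every task probes in round 1. Since $\mathcal U$ only grows, $\rho_t$ never increases.

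**Lemma 3.** No probe causes a breakdown. After the probes of any round, each task satisfies
$$\rho_tP_{\mathcal U}^\perp z_t=P_{\mathcal U}^\perp\big(\sqrt m\,a_t\theta_t^\star+\rho_t\xi_{t,k(t)}\big)$$
for some $a_t$ with $1/6\le|a_t|\le4/3$, where $k(t)$ is the round of its latest probe.

*Proof.* Each $e_i$ equals $\theta_t^\star$ modulo $\mathcal U$. By linearity, from the $j$th probe onward,
$$P_{\mathcal U}^\perp v=\langle h_j,v\rangle P_{\mathcal U}^\perp\theta_t^\star\quad\text{for all }v\in\mathcal F_j.\tag{8}$$
Let $\rho$ be the value of $\rho_t$ at the $j$th probe. From $\langle h_j,e_j\rangle=1$ we get $\|h_j\|\ge1/\|e_j\|$. Taking $v=h_j$ in (8) gives $\|h_j\|\,\|P_{\mathcal U}^\perp\theta_t^\star\|\le1$. So (7) shows that every completed probe satisfies
$$0.9/\rho\le\|h_j\|\le1.1/\rho .\tag{9}$$

By (9) for the previous probe and the probing rule, $\|h_{j-1}\|\le1.1/(4\rho)$. Suppose that $e_j\in\mathcal F_{j-1}$. Then (8) gives
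$$P_{\mathcal U}^\perp\theta_t^\star=P_{\mathcal U}^\perp e_j=\langle h_{j-1},e_j\rangle P_{\mathcal U}^\perp\theta_t^\star,\qquad|\langle h_{j-1},e_j\rangle|\le1.1/3.6<1 .$$
This forces $\rho=0$, contrary to the probing rule. So the probe is completed.

The projection of $h_j$ onto $\mathcal F_{j-1}$ is $h_{j-1}$, and $\|h_{j-1}\|\le(1.1/3.6)\|h_j\|$. Hence $|\langle h_j,f_j\rangle|\ge0.95\|h_j\|$. The bracket in (6) lies in $\mathcal F_j$, so (8) yields
$$P_{\mathcal U}^\perp z_t=P_{\mathcal U}^\perp(\alpha\theta_t^\star+\xi_{t,k}),\qquad\alpha=\zeta\langle h_j,f_j\rangle-\langle h_j,\xi_{t,k}\rangle .$$
This identity persists as $\mathcal U$ grows. By Lemma 2(2) and (9), $0.67\le|\alpha|\rho/\sqrt m\le1.32$.

After the probes of any round in which this is still the latest probe, either $\rho/4<\rho_t\le\rho$ or $\rho_t=0$. In the first case, take $a_t=\alpha\rho_t/\sqrt m$. In the second case, $\theta_t^\star\in\mathcal U$ by (7), and $a_t=1$ works. ∎

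### Step 2. Error decay during subspace growth

**Lemma 4.** Algorithm 1 does not break down. It ends with $\|\hat\theta_t-\theta_t^\star\|\le\delta\|\theta_t^\star\|$ for all $t$.

*Proof.* We show by induction that at the start of each round, and after the last one,
$$\|P_{\mathcal U}^\perp\Theta^\star S\|\le1,\qquad\max_ts_t\rho_t\le4/\sqrt\beta .\tag{10}$$
Initially, (7) gives $1/(3\sqrt T)\le s_t\|\theta_t^\star\|\le1/\sqrt T$. So (10) holds, and $s\ge s^\star/(3\sqrt T)$.

*Noise.* Assume (10). By Lemma 3,
$$Z=P_{\mathcal U}^\perp\Theta^\star S\,\mathrm{diag}(a)+N,\qquad N=P_{\mathcal U}^\perp\big[s_t\rho_t\xi_{t,k(t)}\big]_t\big/\sqrt m .$$
By (7) and (10), $\sum_ts_t^2\rho_t^2\le1.21\|P_{\mathcal U}^\perp\Theta^\star S\|_F^2\le1.21r$. Apply Lemma 2(3) with $w_{t,k(t)}=s_t\rho_t$ and all other entries zero. That bound holds for all $w$, so the dependence of $w$ on the data is harmless. By c),
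$$\|N\|\le\frac{32\sqrt{d/\beta}+5\sqrt{r\log(2TK)}}{\sqrt m}\le0.01 .$$
Thus $M=ZZ^\top$ satisfies $\|M\|\le2$ and $\sigma_{r+1}(M)\le10^{-4}$.

*Power steps.* We argue as in [18]. Write $q=T_{\rm pm}$, $Q=Q_k$, $\Omega=\Omega_k$ and $\nu=10^{-4q}$. By induction on $i$, the $i$th iterate is within $(2^i-1)\delta$ of $M^i\Omega$. All inputs to SUM therefore have norm at most $2^{q+1}(3\sqrt d+1)\le1/\delta$. Since $2^q\le2d^3$ and $\delta\le d^{-100}$, the final iterate satisfies $\|Y-M^q\Omega\|\le2^q\delta\le\nu$.

Let $\mathcal U_+$ be the enlarged subspace, and put $M_1=M^qQQ^\top$. We have
$$\|M^q-M_1\|\le\nu,\qquad M_1=M_1\Omega(Q^\top\Omega)^{-1}Q^\top,\qquad P_{\mathcal U_+}^\perp Y=0 .$$
The first and third relations give $\|P_{\mathcal U_+}^\perp M_1\Omega\|\le\nu(\|\Omega\|+1)$. The second relation and Lemma 2(4) then give
$$\|P_{\mathcal U_+}^\perp M^q\|\le\nu\big(1+(3\sqrt d+1)d^4\big)\le4^q\nu=0.02^{2q}.$$
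For a unit vector $x\perp\mathcal U_+$, Jensen's inequality gives $\|Z^\top x\|^{2q}\le x^\top M^qx$. Hence $\|P_{\mathcal U_+}^\perp Z\|\le0.02$. Since $|a_t|\ge1/6$,
$$\|P_{\mathcal U_+}^\perp\Theta^\star S\|\le6(0.02+0.01)\le1/2 .\tag{11}$$

*Reweighting.* Weights at most double, so (11) restores the first part of (10). The second part is preserved by the doubling rule, because $\rho_t$ does not increase. This completes the induction.

The matrix in (11) is unchanged by right multiplication with the projector onto the row space of $\Theta^\star S$. Column $t$ of that projector has norm $\sqrt{\ell_t(s)}$. So after the new fit and before doubling,
$$s_t\rho_t\le1.1\,s_t\|P_{\mathcal U_+}^\perp\theta_t^\star\|\le0.55\sqrt{\ell_t(s)} .$$
Every task with $\ell_t(s)\le4/\beta$ therefore doubles its weight.

By Lemma 1, the final weights satisfy $s\ge2^Ks^\star/(3\sqrt T)$. Then (10) gives
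$$\|P_{\mathcal U}^\perp U^\star\|\le\chi\|P_{\mathcal U}^\perp\Theta^\star S^\star\|\le3\sqrt T\chi\,2^{-K}\le\delta/2,$$
and (7) finishes the proof. ∎

### Step 3. Balancing the leverage scores

For the matrix $U_0$ and the weights $s$ of Algorithm 2, define
$$U^\circ=U^\star(U_0^\top U^\star)^{-1},\qquad b_t^\circ=U_0^\top\theta_t^\star,\qquad\Sigma=\sum_ts_t^2b_t^\circ b_t^{\circ\top}.$$
Then $\theta_t^\star=U^\circ b_t^\circ$ and $U_0^\top U^\circ=I$. With the final weights, put
$$v_t=s_t\Sigma^{-1/2}b_t^\circ,\qquad\hat v_t=\Sigma^{1/2}c_t/s_t .$$
Thus $\sum_tv_tv_t^\top=I$ and $\|v_t\|^2=\ell_t(s)\le1$.

**Lemma 5.** These objects are well defined. At the end of Algorithm 2,
$$\Sigma\succeq I,\qquad\|v_t\|^2\le24/\beta,\qquad\|\hat v_t-v_t\|\le R^{-4},\qquad\|(U^\circ-U_0)\Sigma^{1/2}\|_F\le R^{-4}.$$

*Proof.* Throughout Algorithm 2 we have $1\le s_t\|\hat\theta_t\|\le2R$. So Proposition 2 applies to every call of SUM.

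Let $A=\Theta^\star S$ with the reset weights. By Lemma 4, each column of $A$ is within $2\delta$ of the unit vector $s_t\hat\theta_t$. Also $s\ge s^\star/2$, so $\sigma_r(A)\ge1/(2\chi)$. The matrix computed in line 1 is within $6T\delta\|\Omega_0\|+\delta\le R\delta$ of $AA^\top\Omega_0$. By Lemma 2(4), $AA^\top\Omega_0$ has the same range as $U^\star$, and its $r$th singular value is at least $(2\chi)^{-2}d^{-4}\ge R^{-6}$. Now (5) gives $\mathrm{SD}_2(U_0,U^\star)\le R^7\delta$. Consequently
$$\sigma_r(U_0^\top U^\star)\ge1/2,\qquad\|U^\circ-U_0\|=\|P_{U_0}^\perp U^\circ\|\le2R^7\delta .\tag{12}$$

Whenever $\hat\Sigma$ is computed, we have $s_t\|\hat b_t\|\le2R$, $s_t\|b_t^\circ\|\le3R$ and $s_t\|\hat b_t-b_t^\circ\|\le4R\delta$. Together with the bound on $\sigma_r(A)$ and (12), these give
$$R^{-2}I\preceq\Sigma\preceq R^3I,\qquad\|\hat\Sigma-\Sigma\|\le R^3\delta,\qquad\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le2R^7\delta .$$
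It follows that
$$s_t\|\hat\Sigma^{-1}\hat b_t-\Sigma^{-1}b_t^\circ\|\le R^9\delta .\tag{13}$$
The last two claims of the lemma follow from (12), (13) and $\Sigma\preceq R^3I$.

By (13), the score tested in line 2 differs from $\ell_t(s)$ by at most $R^{11}\delta\le1/\beta$. So a task doubles if $\ell_t(s)\le4/\beta$, and only if $\ell_t(s)\le6/\beta$. Lemma 1 gives $s\ge Rs^\star/2$ at the end. Hence $\Sigma\succeq(dT/4)^2I\succeq I$.

A task that never doubled has $s_t\|b_t^\circ\|\le2$, so its final leverage is at most $64/(dT)^2\le1/\beta$. Any other task had leverage at most $6/\beta$ just before its last doubling. Since $\Sigma$ only increases, its final leverage is at most $24/\beta$. ∎

### Step 4. Convergence of the diffusion iterations

We first show that the reweighted problem is well conditioned. Proposition 3 lets us do so without a logarithmic factor on $d/\beta$.

**Lemma 6.** Let $v_t\in\mathbb R^r$ be fixed, with $\sum_tv_tv_t^\top=I$ and $\|v_t\|^2\le\ell$. Let $G_t$ be independent $m'\times(d-r)$ standard Gaussian matrices, where $m'\ge C(d\ell+\log T)$. With probability at least $1-4e^{-d}$, all eigenvalues of $\frac1{m'}\sum_tv_tv_t^\top\otimes G_t^\top G_t$ lie in $[0.9,1.1]$.

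*Proof.* Let $\Gamma$ have block rows $v_t^\top\otimes G_t$. The matrix in question is $\Gamma^\top\Gamma/m'$, and its mean is $I$. Put $a=\mathbb E\|\Gamma^\top\Gamma-m'I\|$, and let $\Gamma'$ be an independent copy of $\Gamma$. The pair $(\Gamma\pm\Gamma')/\sqrt2$ has the same law as $(\Gamma,\Gamma')$. With Jensen's inequality, this gives
$$a\le\mathbb E\|\Gamma^\top\Gamma-\Gamma'^\top\Gamma'\|\le2\,\mathbb E\|\Gamma^\top\Gamma'\| .$$

Given $\Gamma$, the matrix $M=\Gamma^\top\Gamma'=\sum_tv_tv_t^\top\otimes G_t^\top G_t'$ is centered Gaussian, and
$$\mathbb E[MM^\top\mid\Gamma]=(d-r)\sum_t\|v_t\|^2v_tv_t^\top\otimes G_t^\top G_t\preceq d\ell\,\Gamma^\top\Gamma,$$
$$\mathbb E[M^\top M\mid\Gamma]=\sum_t\|v_t\|^2\|G_t\|_F^2\,v_tv_t^\top\otimes I\preceq\ell\max_t\|G_t\|_F^2\,I .$$
Moreover $\|M\|_F^2\le\ell\|\Gamma\|^2\sum_t\|G_t'\|_F^2$, so $\|\mathrm{Cov}(M\mid\Gamma)\|\le\ell\|\Gamma\|^2$.

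The dimension of $M$ is at most $d^2$, and $\log^{3/2}(d^2)\le C\sqrt d$. We also have $\mathbb E\|\Gamma\|\le\sqrt{m'+a}$ and $\mathbb E\max_t\|G_t\|_F\le\sqrt{m'd}+\sqrt{2\log T}$. Proposition 3 therefore gives $a\le C\sqrt{d\ell(m'+a)}$. By the assumption on $m'$, this implies $a\le m'/100$.

By Markov's inequality, the medians of $\min_{\|x\|=1}\|\Gamma x\|$ and $\|\Gamma\|$ lie between $0.97\sqrt{m'}$ and $1.03\sqrt{m'}$. Both quantities are $\sqrt\ell$-Lipschitz functions of the entries of the $G_t$. So each deviates from its median by more than $0.01\sqrt{m'}$ with probability at most $2e^{-cm'/\ell}\le2e^{-d}$. ∎

*Error recursion.* Condition on the first two blocks and on all the other randomness used so far. The matrices $X_t=X_t^{(3)}$ remain independent and standard Gaussian. Define
$$E_g=(U^\circ-U_g)\Sigma^{1/2}.$$
All iterates satisfy $U_0^\top U_g=I$. So $E_g$ lies in the space $\mathcal M=\{E\in\mathbb R^{d\times r}:U_0^\top E=0\}$, which we equip with the Frobenius norm. The least-squares residual is
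$$y_t-X_tU_gb_t=P_{X_tU_g}^\perp X_t(U^\circ-U_g)b_t^\circ=P_{X_tU_g}^\perp X_tE_gv_t/s_t .$$
Hence the local update maps $E_g$ to $\breve E_g=E_g-L\hat{\mathcal H}_gE_g$, where
$$\hat{\mathcal H}_gE=\frac1{m-r}\sum_{t\in\mathcal S_g}P_{U_0}^\perp X_t^\top P_{X_tU_g}^\perp X_tE\,v_t\hat v_t^\top .$$

Define $\mathcal H_g$ by the same formula, with $U_0$ in place of $U_g$ and $v_t$ in place of $\hat v_t$. Put $\mathcal H=\sum_g\mathcal H_g$. Each $\mathcal H_g$ is self-adjoint and positive semidefinite on $\mathcal M$, and does not depend on the iteration.

Given the matrices $X_tU_0$, the maps $P_{X_tU_0}^\perp X_tP_{U_0}^\perp$ are, in orthonormal coordinates, independent $(m-r)\times(d-r)$ standard Gaussian matrices. Apply Lemma 6 with $\ell=24/\beta$, together with the Gaussian singular value bounds. With probability at least $1-1/(2d)$,
$$0.9I\preceq\mathcal H\preceq1.1I,\qquad\|X_t\|\le3\sqrt d,\qquad\sigma_r(X_tU_0)\ge2\quad\text{for all }t.\tag{14}$$
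In particular $\|\mathcal H_g\|\le1.1$. The rest of the proof is deterministic.

*Contraction.* Let $\bar E$ be the average of the $E_g$, and let $\varepsilon_\tau=2^{-\tau}R^{-4}$. We claim that after $\tau$ iterations
$$\max_g\|E_g\|_F\le\varepsilon_\tau,\qquad\max_g\|E_g-\bar E\|_F\le\frac{\varepsilon_\tau}{20L}.\tag{15}$$
For $\tau=0$ this follows from Lemma 5, since all nodes start at $U_0$.

Assume (15). Since $\Sigma\succeq I$, we have $\|U_g-U_0\|\le2R^{-4}$. By (5) and (14), $\sigma_r(X_tU_g)\ge1$ and $\|P_{X_tU_g}-P_{X_tU_0}\|\le3\sqrt dR^{-4}$. With Lemma 5, this gives
$$\sum_g\|\hat{\mathcal H}_g-\mathcal H_g\|\le9dT(3\sqrt d+1)R^{-4}\le0.01 .$$
The average of the $\breve E_g$ is
$$(I-\mathcal H)\bar E-\sum_g\mathcal H_g(E_g-\bar E)-\sum_g(\hat{\mathcal H}_g-\mathcal H_g)E_g .$$
Its norm is at most $(0.1+0.055+0.01)\varepsilon_\tau\le\varepsilon_\tau/4$. Also $\|\breve E_g\|_F\le3L\varepsilon_\tau$.

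AGREE commutes with the affine map $U\mapsto(U^\circ-U)\Sigma^{1/2}$. By (4) and b), each new $E_g$ is therefore within
$$3L^{3/2}\gamma^{T_{\rm con,GD}}\varepsilon_\tau\le\frac{\varepsilon_\tau}{40L}$$
of the average of the $\breve E_g$. This proves (15) for $\tau+1$.

*Subspace and task recovery.* Let $\tau=T_{\rm GD}$. Since $U^\star=U^\circ(U_0^\top U^\star)$,
$$\mathrm{SD}_2(U_g,U^\star)\le\|P_{U_g}^\perp U^\circ\|\le\|U^\circ-U_g\|\le\varepsilon_\tau\le2^{-\tau}.$$
For $t\in\mathcal S_g$,
$$\theta_t^\star-\theta_t=\big(I-U_g(X_tU_g)^\dagger X_t\big)(U^\circ-U_g)b_t^\circ .$$
We have $\|U_g\|\le2$, $\|(X_tU_g)^\dagger\|\le1$ and $\|b_t^\circ\|\le\|\theta_t^\star\|$. So
$$\|\theta_t^\star-\theta_t\|\le(1+6\sqrt d)\,\varepsilon_\tau\|\theta_t^\star\|\le2^{-\tau}\|\theta_t^\star\| .$$

The events of Lemma 2 and (14) hold together with probability at least $1-1/d$, and neither depends on $\tau$. This proves Theorem 1. ∎

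## V. Proof of Theorem 2

Let $V$ attain the minimum that defines $\beta^\star$ for the columns of $B$, and put $j=r-\dim V$. Let $Q\in\mathbb R^{r\times j}$ be an orthonormal basis of $V^\perp$. The matrix $H=GQ$ has independent $N(0,1/d)$ entries and is independent of $GP_V$.

Condition on the $X_t$, on $GP_V$, and on any randomness of the estimator. The labels of the tasks in $V$ are then known. The other $\beta^\star j$ tasks reveal $n\beta^\star j$ linear functionals of $H$. Given these as well, $H$ is Gaussian with covariance $\Pi/d$, where $\Pi$ is an orthogonal projector on $\mathbb R^{d\times j}$ whose kernel has dimension at most $n\beta^\star j$.

Under this conditioning $\hat U$ is fixed. The map $H\mapsto P_{\hat U}^\perp H$ is an orthogonal projector $\Pi'$ of rank $(d-r)j$, and $\mathrm{tr}(\Pi'\Pi)\ge(d-r)j-n\beta^\star j$. Hence
$$\mathbb E\|P_{\hat U}^\perp H\|_F^2\ge j\Big(1-\frac{r+n\beta^\star}{d}\Big).$$

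On the other hand, the columns of $H$ lie in the range of $U^\star$, and $\mathrm{SD}_2\le1$. So
$$\|P_{\hat U}^\perp H\|_F^2\le\mathrm{SD}_2(\hat U,U^\star)^2\|H\|_F^2\le j\,\mathrm{SD}_2(\hat U,U^\star)^2+\big|\|H\|_F^2-j\big| .$$
The last term has mean at most $\sqrt{2j/d}$. Take expectations and divide by $j$. ∎

## VI. Conclusion

Decentralized MTRL does not need incoherence. A local rule for reweighting the tasks, followed by diffusion on a fixed block of samples, recovers every low-rank feature matrix. The leading term of the sample complexity is $\Theta(d/\beta^\star)$ per task, which depends only on the linear dependencies among the tasks.

We do not know whether the additive term $r\log(dT\chi)$ can be reduced to $r+\log T$ with the same communication. Like those of [1], our guarantees assume noiseless Gaussian data and exact arithmetic.
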